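\documentclass[fleqn,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dint}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{Sharp uniform rates for standardized spatial distribution functions, from the spatial depth to the Tukey depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
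\maketitle

\begin{abstract}
We determine the uniform accuracy of the empirical spatial distribution function and of the spatial depth after a linear standardization $A$ that may depend on the data in any way. For every distribution on a separable Hilbert space, the error is at most of order $\sqrt{(1+\kappa_n(A))/n}$, simultaneously for all $A$ and on the whole space. Here $\kappa_n(A)$ measures how unevenly $A$ stretches orthonormal vectors. This is the minimax rate for every rotation-invariant family of standardizations, at every sample size. We deduce the sharp rate $\sqrt{(k+1)/n}$ for a scale of depths that runs from the spatial depth ($k=0$) to the Tukey depth ($k=d-1$). We also construct a location estimator for symmetric laws that needs no tuning and no moments, and that attains the optimal Gaussian error under adversarial contamination in all regularized Mahalanobis norms at once.
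\end{abstract}

\section{Introduction}
Let $X,X_1,\ldots,X_n$ be independent random elements with law $P$ in a real separable Hilbert space $\HH$, for example $\R^d$, and let $\widehat P_n$ be the empirical measure of $X_1,\ldots,X_n$. Write $\Sg(z)=z/\|z\|$ for the spatial sign, with $\Sg(0)=0$. By a \emph{standardization} we mean any nonzero bounded linear operator $A$ on $\HH$, invertible or not. The standardized spatial distribution function and its estimator are
\[
S_{A,x}=\E\,\Sg(A(x-X)),\qquad \widehat S_{A,x}=\frac1n\sum_{i=1}^n\Sg(A(x-X_i)),\qquad x\in\HH,
\]
and the standardized spatial depths are
\[
D_A(x,P)=1-\|S_{A,x}\|,\qquad D_A(x,\widehat P_n)=1-\|\widehat S_{A,x}\|.
\]

For $A=\Id$ these are the spatial distribution function \citep{Chaudhuri96,Koltchinskii97} and the spatial depth \citep{VardiZhang00,Serfling02}. The spatial depth is not affine invariant, and directions of large variance dominate it. For this reason it is commonly computed after a standardization that is estimated from the same sample \citep{Serfling10,Oja10}. In low dimension one whitens the data. In high or infinite dimension one has to regularize the whitening \citep{Berrendero20}, or to rescale or remove only a few directions.

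\paragraph*{Motivation and contribution}
\citet{GYK26} proved that
\[
\E\sup_{x\in\R^d}\|\widehat S_{\Id,x}-S_{\Id,x}\|\le 4\sqrt{\pi/n}
\]
for every law on $\R^d$. Earlier results in infinite dimension concern compact sets or finite-dimensional subspaces of points $x$ \citep{Chakraborty14a}. The bound applies to any fixed $A$, but it can fail when $A$ depends on the data. Indeed, the infimum of $D_A$ over all $A$ is twice the depth of \citet{Tukey75}, for which the rate is $\sqrt{d/n}$. So it is natural to ask how much standardization is compatible with a dimension-invariant rate. We know of no such rate even for the removal of one data-dependent direction. The bounds of \citet{Clemencon23} for a related whitened depth depend on $d$ and need tail and smoothness conditions. Dimension-free margin bounds, such as those of \citet{Ivanov26}, need bounded data and a fixed scale.

The answer is given by the quantity
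\begin{equation}\label{eq:kappa}
\kappa_n(A)=\sup\ \min_{c>0}\sum_{j=1}^m\bigl(1-c\|Ae_j\|\bigr)^2
=\sup\left(m-\frac{(\sum_j\|Ae_j\|)^2}{\sum_j\|Ae_j\|^2}\right).
\end{equation}
The suprema run over all orthonormal systems $e_1,\ldots,e_m$ with $m\le n$ that are not contained in the kernel of $A$. Since $(1-\sqrt b)^2\le\min\{|1-b|,(1-b)^2\}$ for $b\ge0$, the trace norm and the Hilbert--Schmidt norm give
\begin{equation}\label{eq:kappabound}
\kappa_n(A)\le\min\bigl\{\|\Id-cA^*A\|_{\mathrm{tr}},\ \|\Id-cA^*A\|_{\mathrm{HS}}^2\bigr\}\qquad\text{for all }c>0.
\end{equation}
In the following examples, $\Pi_L$ is the orthogonal projection onto a subspace $L$, $\Gamma$ is any covariance operator and $\lambda>0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Standardization & $A$ & Bound on $\kappa_n(A)$\\
\midrule
none & $\Id$ & $0$\\
removal of $k$ directions & $\Id-\Pi_L$, $\dim L=k$ & $k$\\
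regularized whitening & $(\Gamma+\lambda\Id)^{-1/2}$ & $\tr\bigl(\Gamma(\Gamma+\lambda\Id)^{-1}\bigr)$\\
arbitrary, on $\R^d$ & any matrix & $d-1$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:upper} bounds the error by a multiple of $\sqrt{(1+\kappa_n(A))/n}$ for all $A$ and $x$ at once, with no condition on $P$. Theorem~\ref{thm:minimax} shows that no estimator does better on any family of standardizations that is invariant under orthogonal changes of coordinates. In infinite dimension, the rotated copies of $A$ admit the rate $n^{-1/2}$ exactly when a multiple of $A^*A$ is a Hilbert--Schmidt perturbation of the identity (Remark~\ref{rem:HS}).

We give two applications. The first concerns the Tukey depth, which degenerates in infinite dimension \citep{Chakraborty14b}. Its regularization by \citet{Yeon25} is uniformly consistent on totally bounded sets. Theorem~\ref{thm:depth} gives a different, nondegenerate regularization with a sharp distribution-free rate on the whole space.

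The second concerns robust estimation of location. If a fraction $\eta$ of a standard Gaussian sample is corrupted, the spatial median can be off by order $\eta\sqrt d$ \citep{Lai16}. The Tukey median has the optimal error $\sqrt{d/n}+\eta$ \citep{Chen18}, but this needs $n\gtrsim d$. \citet{Minasyan23} obtained the optimal dimension-free Euclidean error for anisotropic Gaussian data, using a smoothing parameter matched to the effective rank. \citet{Lugosi24} obtained errors that adapt to the direction, without symmetry but under moment conditions and without contamination. For symmetric laws, Theorem~\ref{thm:location} gives all three kinds of guarantee with a single estimator, which uses no information about the scatter, the tails, the contamination or the confidence level.

Our proof starts from the inequality of \citet{GYK26} that bounds a sum of spatial signs by an average of univariate signs over a Gaussian direction. After standardization, the law of this direction depends on $A$, and for two different projections these laws are mutually singular. The usual PAC-Bayesian change of measure \citep{McAllester99,Langford02,Catoni07} then has infinite cost. We avoid this by changing the law of a random \emph{subspace} that contains the direction. The idea is the one behind the spherical Crofton formula \citep{Schneider08}: a random subspace of dimension $k+1$ meets every subspace of codimension $k$ in a uniformly distributed line. Lemma~\ref{lem:coupling} extends it to general Gaussian laws.

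\section{Results}
We first prove the four theorems and then the lemmas on which they rest. The constants $c_0,C,C_0,C_1,C_2$ are positive and universal. The suprema over $A$ and $x$ in the proofs are taken over Borel sets for the strong operator topology, in which $\kappa_n$ is lower semicontinuous, so they are universally measurable. For arbitrary families of operators, expectations are outer expectations.

\begin{Theorem}\label{thm:upper}
For every law $P$ on $\HH$, every $n$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all standardizations $A$ and all $x\in\HH$,
\begin{align*}
\bigl|D_A(x,\widehat P_n)-D_A(x,P)\bigr|&\le\bigl\|\widehat S_{A,x}-S_{A,x}\bigr\|\\
&\le C_0\sqrt{\frac{1+\kappa_n(A)}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{align*}
\end{Theorem}

\begin{proof}
The first inequality is the triangle inequality. For an integer $k\ge1$ put
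\[
Z_k=\sup_{\kappa_n(A)\le k}\ \sup_{x\in\HH}\bigl\|\widehat S_{A,x}-S_{A,x}\bigr\|.
\]
Symmetrization \citep[Section 4.2]{Wainwright19} and Lemma~\ref{lem:rademacher} below give
\begin{equation}\label{eq:EZ}
\E Z_k\le 2C_1\sqrt{k/n}.
\end{equation}
Changing one observation changes $Z_k$ by at most $2/n$. The bounded differences inequality \citep[Theorem 6.2]{BLM13} therefore gives $\P(Z_k>\E Z_k+t)\le e^{-nt^2/2}$. Take $t^2=2\log(2^k/\delta)/n$ and sum over $k$. With probability at least $1-\delta$,
\[
Z_k\le(2C_1+\sqrt2)\sqrt{k/n}+\sqrt{2\log(1/\delta)/n}\qquad\text{for all }k\ge1.
\]
For a given $A$, use $k=1+\lfloor\kappa_n(A)\rfloor$.
\end{proof}

\begin{Theorem}\label{thm:minimax}
Let $\mathcal A$ be a nonempty family of standardizations such that $U^*AU\in\mathcal A$ for all $A\in\mathcal A$ and all orthogonal operators $U$. Put $\kappa_n(\mathcal A)=\sup_{A\in\mathcal A}\kappa_n(A)$. Then, for every $n$,
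\begin{align*}
c_0\sqrt{\frac{1+\kappa_n(\mathcal A)}{n}}
&\le\inf_{\widetilde D}\ \sup_P\ \E\sup_{A\in\mathcal A,\,x\in\HH}\bigl|\widetilde D(A,x)-D_A(x,P)\bigr|\\
&\le\sup_P\ \E\sup_{A\in\mathcal A,\,x\in\HH}\bigl\|\widehat S_{A,x}-S_{A,x}\bigr\|
\le C\sqrt{\frac{1+\kappa_n(\mathcal A)}{n}},
\end{align*}
where the infimum runs over all estimators based on $X_1,\ldots,X_n$.
\end{Theorem}

\begin{proof}
The plug-in estimator gives the second inequality, and \eqref{eq:EZ} gives the third.

For the first we use Assouad's lemma \citep[Chapter 2]{Tsybakov09} in the following form. Let $P_\omega$, $\omega\in\{0,1\}^m$, be laws whose targets $\theta_\omega$ satisfy $\varrho(\theta_\omega,\theta_{\omega'})\ge\sum_i\beta_i|\omega_i-\omega_i'|$ for a pseudometric $\varrho$ and weights $\beta_i\ge0$. Suppose that $\KL(P_\omega\,\|\,P_{\omega'})\le1/(2n)$ whenever $\omega$ arises from $\omega'$ by changing one $0$ to $1$. Then every estimator $\widetilde\theta$ satisfies
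\begin{equation}\label{eq:assouad}
\max_\omega\E_\omega\,\varrho(\widetilde\theta,\theta_\omega)\ge\frac18\sum_{i=1}^m\beta_i .
\end{equation}
Indeed, rounding $\widetilde\theta$ to the nearest $\theta_\omega$ at most doubles the loss. By Pinsker's inequality, each coordinate of a uniformly chosen $\omega$ is then wrong with probability at least $1/4$.

Fix $A\in\mathcal A$. Since $D_{U^*AU}=D_{AU}$, it suffices to take as target the function $U\mapsto D_{AU}(0,P)$ on the orthogonal group, with the supremum distance.

First choose $v$ with $Av\ne0$ and put $\alpha=(2n)^{-1/2}$. For $\omega\in\{0,1\}$ let $P_\omega$ have mass $(1+\omega\alpha)/2$ at $-v$ and the remaining mass at $v$. Then $D_A(0,P_\omega)=1-\omega\alpha$, and the Kullback--Leibler divergence is at most the $\chi^2$-divergence $\alpha^2$. So the risk is at least $\alpha/8$.

Now let $2<\kappa<\kappa_n(A)$, if there is such a $\kappa$, and take $m$, $v_i$, $t_i$, $U_I$ and $\phi_i(I)$ from Lemma~\ref{lem:shatter}. Put
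\[
T=\sum_{i=1}^m t_i^2,\qquad p_i=\frac{t_i^2}{2T}+\frac1{2m},\qquad \alpha_i=\frac1{\sqrt{2np_i}} .
\]
The $p_i$ sum to $1$, and $\alpha_i\le1$ because $m\le n$. Let $P_\omega$ have mass $p_i(1+\omega_i\alpha_i)/4$ at each of the two points $-(v_0\pm v_i)$, and mass $p_i(1-\omega_i\alpha_i)/4$ at each of the two points $v_0\pm v_i$. Changing $\omega_i$ from $0$ to $1$ gives the $\chi^2$-divergence $p_i\alpha_i^2=1/(2n)$. By \eqref{eq:phi},
\[
D_{AU_I}(0,P_\omega)=1-\sum_{i=1}^m p_i\alpha_i\omega_i\,\phi_i(I).
\]
Given $\omega$ and $\omega'$, let $I=\{i:\omega_i>\omega_i'\}$ and $I'=\{i:\omega_i<\omega_i'\}$. By \eqref{eq:gap},
\[
\sum_i p_i\alpha_i(\omega_i-\omega_i')\bigl(\phi_i(I')-\phi_i(I)\bigr)\ge\sum_i p_i\alpha_it_i\,|\omega_i-\omega_i'|.
\]
So the two targets differ at $U_I$ or at $U_{I'}$ by at least half of the right-hand side. Hence \eqref{eq:assouad} applies with $\beta_i=p_i\alpha_it_i/2\ge t_i^2/(4\sqrt{nT})$. The risk is at least $\sqrt{T/n}/32$, where $T\ge(\kappa-2)/1000$. Combining the two lower bounds and taking the supremum over $\kappa$ and $A$ completes the proof.
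\end{proof}

For an integer $0\le k<\dim\HH$, consider the spatial depth that remains after the least favorable removal of at most $k$ directions,
\[
D^{(k)}(x,P)=\inf_{\dim L\le k}D_{\Id-\Pi_L}(x,P).
\]
It is invariant under translations, rotations and changes of scale, and it is nonincreasing in $k$. Let $D_T(x,P)=\inf_{v\neq0}\P(\langle v,X-x\rangle\ge0)$ be the Tukey depth.

\begin{Theorem}\label{thm:depth}
The depths $D^{(k)}$ have the following properties.
\begin{enumerate}[(a)]
\item $D^{(0)}$ is the spatial depth. If $\HH=\R^d$ and $P$ gives no mass to hyperplanes, then $D^{(d-1)}(x,P)=\inf_AD_A(x,P)=2D_T(x,P)$.
\item If $P$ is not concentrated on an affine subspace of dimension $k+1$, then $D^{(k)}(x,P)>0$ for every $x\in\HH$.
\item For every $P$ and $n$,
\[
\E\sup_{x\in\HH}\bigl|D^{(k)}(x,\widehat P_n)-D^{(k)}(x,P)\bigr|\le C\min\Bigl\{1,\sqrt{(k+1)/n}\Bigr\}.
\]
The worst-case risk of any estimator of $D^{(k)}(\cdot,P)$ is at least $\frac1{12}\min\{1,\sqrt{(k+1)/n}\}$.
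\end{enumerate}
\end{Theorem}

\begin{proof}
(a) The first claim is the definition. For the second, put $h(v)=\E\sgn\langle v,x-X\rangle$, so that $1-\sup_v|h(v)|=2D_T(x,P)$. A standard Gaussian vector $Y$ satisfies $\Sg(z)=\sqrt{\pi/2}\,\E(Y\sgn\langle Y,z\rangle)$. Thus, for every unit vector $u$,
\[
\langle u,S_{A,x}\rangle=\sqrt{\pi/2}\ \E\bigl(\langle u,Y\rangle\,h(A^*Y)\bigr)\le\sup_v|h(v)|.
\]
Conversely, $\|S_{A,x}\|=|h(v)|$ if $A$ is the projection onto the line $\R v$.

(b) Let $\dim L\le k$, let $u\perp L$ be a unit vector, and let $z'=z-\Pi_Lz$. If $z'\ne0$, the inequality $1-\cos\vartheta\ge\frac12\sin^2\vartheta$ gives
\[
1-\langle u,\Sg(z')\rangle\ge\frac{\dist(z,L+\R u)^2}{2\|z'\|^2}\ge\frac12\dist\bigl(\Sg(z),L+\R u\bigr)^2.
\]
The inequality between the outer terms also holds if $z'=0$. Put $z=x-X$, take expectations and minimize over $L$ and $u$. This gives $D^{(k)}(x,P)\ge\frac12\sum_{j>k+1}\gamma_j$, where $\gamma_1\ge\gamma_2\ge\cdots$ are the eigenvalues of $\E(\Sg(z)\otimes\Sg(z))$. The sum vanishes only if $x-X$ lies almost surely in a fixed subspace of dimension $k+1$.

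(c) The upper bound follows from \eqref{eq:EZ}, from $\kappa_n(\Id-\Pi_L)\le k$, and from the fact that depths lie in $[0,1]$.

For the lower bound let $m=\min\{k+1,n\}$, and let $E$ be spanned by orthonormal vectors $e_1,\ldots,e_m$. Let $P_\omega$ be the standard Gaussian law on $E$ shifted by $\mu_\omega=n^{-1/2}\sum_i\omega_ie_i$. Neighboring laws have divergence $1/(2n)$. By symmetry, $D^{(k)}(\mu_\omega,P_\omega)=1$. For $\omega'\ne\omega$ put $r=\|\mu_\omega-\mu_{\omega'}\|\le1$. The choice $L=E\cap(\mu_\omega-\mu_{\omega'})^\perp$ shows that
\[
1-D^{(k)}(\mu_\omega,P_{\omega'})\ge2\Phi(r)-1\ge\frac{2r}3\ge\frac{2}{3\sqrt{mn}}\sum_i|\omega_i-\omega_i'|,
\]
where $\Phi$ is the standard normal distribution function. Now apply \eqref{eq:assouad}.
\end{proof}

We turn to location estimation. Assume that $P$ is angularly symmetric about $\mu$, that is, $\Sg(X-\mu)$ and $-\Sg(X-\mu)$ have the same law. Assume also that there are $a>0$ and a positive semidefinite trace class operator $\Sigma$ with
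\begin{equation}\label{eq:growth}
\P\Bigl(\langle v,X-\mu\rangle\le t\sqrt{\langle\Sigma v,v\rangle}\Bigr)\ge\frac12+at\qquad\text{for all }v\in\HH,\ t\in[0,1].
\end{equation}
No moments are required. By the concavity of $\Phi$ on $[0,\infty)$, both conditions hold for every Gaussian scale mixture with center $\mu$ and scatter $\Sigma$. One may take $a=1/3$ for Gaussian laws and $a=1/4$ for Cauchy laws. Write
\[
N(\lambda)=\tr\bigl(\Sigma(\Sigma+\lambda\Id)^{-1}\bigr),\qquad\lambda>0.
\]
An adversary inspects the sample and replaces at most $\eta n$ observations. Let $\widehat Q_n$ be the empirical measure of the resulting data. In the manner of structural risk minimization \citep{Vapnik98}, define the penalized depth
\[
\widehat D(x)=\inf_A\left(D_A(x,\widehat Q_n)+C_0\sqrt{\frac{1+\kappa_n(A)}n}\right),
\]
with the universal constant $C_0$ of Theorem~\ref{thm:upper}. Let $\widehat\mu$ be any point with $\widehat D(\widehat\mu)\ge\sup_x\widehat D(x)-n^{-1/2}$. The set of such points depends on the data alone, and it is equivariant under translations, rotations and changes of scale.

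\begin{Theorem}\label{thm:location}
Under these assumptions, let $\delta\in(0,1)$ and put
\[
r_\lambda=C\sqrt{\frac{1+N(\lambda)+\log(1/\delta)}{n}}+4\eta .
\]
With probability at least $1-\delta$, for all $\lambda>0$ with $r_\lambda<a$,
\[
\bigl\|(\Sigma+\lambda\Id)^{-1/2}(\widehat\mu-\mu)\bigr\|\le\frac{4r_\lambda}{a}.
\]
\end{Theorem}

\begin{proof}
Write $\operatorname{pen}(A)=C_0\sqrt{(1+\kappa_n(A))/n}$ and $b=\sqrt{2\log(1/\delta)/n}+2\eta$. The adversary changes each $\widehat S_{A,x}$ by at most $2\eta$ in norm. So on the event of Theorem~\ref{thm:upper},
\begin{equation}\label{eq:contam}
\bigl|D_A(x,\widehat Q_n)-D_A(x,P)\bigr|\le\operatorname{pen}(A)+b\qquad\text{for all }A\text{ and }x.
\end{equation}
Angular symmetry gives $S_{A,\mu}=0$ for every $A$. Hence $\widehat D(\mu)\ge1-b$, and $\widehat D(\widehat\mu)\ge1-b-n^{-1/2}$. A second use of \eqref{eq:contam} yields
\[
\|S_{A,\widehat\mu}\|\le2\operatorname{pen}(A)+2b+n^{-1/2}\qquad\text{for all }A.
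\]
For a given $\lambda$, insert the operator $A$ that Lemma~\ref{lem:growth} provides for $x=\widehat\mu$. With $\rho=\|(\Sigma+\lambda\Id)^{-1/2}(\widehat\mu-\mu)\|$ we obtain $a\min\{1,\rho/4\}\le r_\lambda$ for a suitable $C$. If $r_\lambda<a$, this forces $\rho\le4r_\lambda/a$.
\end{proof}

For fixed $a$, and subject to $r_\lambda<a$, the choice $\lambda=\|\Sigma\|$ gives the dimension-invariant bound
\[
\|\widehat\mu-\mu\|\lesssim\sqrt{\frac{\tr\Sigma}{n}}+\sqrt{\|\Sigma\|}\left(\sqrt{\frac{\log(1/\delta)}n}+\eta\right).
\]
In $\R^d$ with invertible $\Sigma$, letting $\lambda\downarrow0$ gives the Mahalanobis error $\sqrt{(d+\log(1/\delta))/n}+\eta$ of the Tukey median. For every $\lambda\le\|\Sigma\|$, the terms $\sqrt{N(\lambda)/n}$ and $\eta$ are needed already for Gaussian data with known $\Sigma$. The first is the root mean square error of the sample mean, which is minimax. The second follows from the two-point argument of \citet{Chen18}, applied along the leading eigenvector of $\Sigma$.

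\begin{Lemma}\label{lem:rademacher}
Let $w_1,\ldots,w_n\in\HH$, let $\epsilon_1,\ldots,\epsilon_n$ be independent Rademacher variables, and let $k\ge1$ be an integer. Then
\[
\E_\epsilon\sup_{\kappa_n(A)\le k}\ \sup_{x\in\HH}\ \Bigl\|\sum_{i=1}^n\epsilon_i\,\Sg(A(x-w_i))\Bigr\|^2\le C_1^2\,kn.
\]
\end{Lemma}

\begin{proof}
Choose a subspace $E$ of dimension $d$, $1\le d\le n$, that contains all $w_i$, and identify it with $\R^d$. Put $m=4k+1$. For $v\in\R^d$ and an $m\times d$ matrix $G$ define
\[
\Delta(v)=\max_{t\in\R}\Bigl|\sum_{i=1}^n\epsilon_i\sgn\bigl(t-\langle v,w_i\rangle\bigr)\Bigr|,
\qquad M(G)=\max_{q\in\R^m}\Delta(G^\top q).
\]
Let $G$ have independent standard normal entries. We claim that, for all signs, all $x$ and all $A$ with $\kappa_n(A)\le k$,
\begin{equation}\label{eq:claim}
\Bigl\|\sum_{i=1}^n\epsilon_i\,\Sg(A(x-w_i))\Bigr\|^2\le4\pi n\left(3k+\log\E_G\exp\frac{M(G)^2}{8n}\right).
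\end{equation}

If $A$ vanishes on $E$, the norm on the left is at most $|\sum_i\epsilon_i|$. This is at most $M(G)$ for every $G$, and \eqref{eq:claim} follows.

Otherwise let $B$ be the restriction of $A$ to $E$. Multiplying $A$ by a positive number does not change the spatial signs. Applying \eqref{eq:kappa} to the right singular vectors of $B$, we may therefore assume that its singular values satisfy $\sum_{j=1}^d(1-s_j)^2\le k$. Lemma 2.3 of \citet{GYK26} states that, for vectors $z_i$ in a Euclidean space with standard Gaussian vector $Y$,
\[
\Bigl\|\sum_i\epsilon_i\Sg(z_i)\Bigr\|^2\le\frac\pi2\,\E_Y\Bigl(\sum_i\epsilon_i\sgn\langle Y,z_i\rangle\Bigr)^2 .
\]
We apply it in the finite-dimensional space $AE+\R Ax$ with $z_i=A(x-w_i)$. Since $\langle Y,z_i\rangle=\langle Y,Ax\rangle-\langle B^*Y,w_i\rangle$, the left side of \eqref{eq:claim} is at most $\frac\pi2\E_Y\Delta(B^*Y)^2$.

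The vector $B^*Y$ has law $\mathrm N(0,B^*B)$. By Lemma~\ref{lem:coupling}, it has the same law as $G'^\top q$ for a random vector $q$ and a random matrix $G'$ with $\KL(G'\,\|\,G)\le3k$. Hence $\E_Y\Delta(B^*Y)^2\le\E_{G'}M(G')^2$. The Donsker--Varadhan inequality \citep[Section 4.9]{BLM13} states that
\[
\E F(G')\le\KL(G'\,\|\,G)+\log\E e^{F(G)}
\]
for bounded measurable $F$. Taking $F=M^2/(8n)$ proves \eqref{eq:claim}.

The right side of \eqref{eq:claim} depends on neither $A$ nor $x$. To bound its expectation, fix $G$. The function $z\mapsto\sgn(t-\langle q,z\rangle)$ is a difference of two indicators of open halfspaces in $\R^m$, where we count $\emptyset$ and $\R^m$ as halfspaces. These sets have VC dimension $m+1$. The entropy bound for VC classes \citep[Example 5.24]{Wainwright19}, applied to the points $Gw_i$, gives $\E_\epsilon M(G)\le C_2\sqrt{mn}$.

Changing one sign changes $M(G)$ by at most $2$. So $W=(M(G)-\E_\epsilon M(G))_+$ satisfies $\P_\epsilon(W>t)\le e^{-t^2/(2n)}$, and hence $\E_\epsilon e^{W^2/(4n)}\le2$. Since $M(G)^2\le2C_2^2mn+2W^2$,
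\[
\E_\epsilon\exp\frac{M(G)^2}{8n}\le2\exp\frac{C_2^2m}{4}\qquad\text{for every }G.
\]
By Jensen's inequality and Fubini's theorem, the right side of \eqref{eq:claim} has expectation at most $4\pi n(3k+\log2+C_2^2m/4)$. As $m\le5k$, the lemma follows.
\end{proof}

\begin{Lemma}\label{lem:coupling}
Let $\Gamma$ be a $d\times d$ covariance matrix with eigenvalues $s_1^2,\ldots,s_d^2$, where $s_j\ge0$ and $\sum_j(1-s_j)^2\le k$ for an integer $k\ge1$. Let $m=4k+1$, and let $G$ be an $m\times d$ matrix with independent standard normal entries. Then there are a random $m\times d$ matrix $G'$ and a random unit vector $q\in\R^m$ such that
\[
G'^\top q\sim\mathrm N(0,\Gamma)\qquad\text{and}\qquad\KL(G'\,\|\,G)\le3k,
\]
where the divergence is taken between the laws of the two matrices.
\end{Lemma}

\begin{proof}
The law of $G$ is invariant under orthogonal changes of basis in $\R^d$, so we may assume that $\Gamma$ is diagonal. The set $J=\{j:s_j<1/2\}$ has at most $4k<m$ elements. Let $\xi_j$, $j\in J$, and $\zeta_1,\ldots,\zeta_d$ be independent standard Gaussian vectors in $\R^m$. Choose a unit vector $q$ orthogonal to all $\xi_j$, as a measurable function of these vectors alone. Define the columns of $G'$ by
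\[
g_j'=\begin{cases}
\sqrt{1-s_j^2}\,\xi_j+s_j\zeta_j, & j\in J,\\
\zeta_j+(s_j-1)\langle q,\zeta_j\rangle q, & j\notin J.
\end{cases}
\]
In both cases $\langle q,g_j'\rangle=s_j\langle q,\zeta_j\rangle$. Since $q$ is independent of $\zeta_1,\ldots,\zeta_d$, the variables $\langle q,\zeta_j\rangle$ are independent and standard normal. Thus $G'^\top q\sim\mathrm N(0,\Gamma)$.

Realize $G$ as the matrix with columns $g_j'$ for $j\in J$ and $\zeta_j$ for $j\notin J$. Its entries are indeed independent and standard normal. Condition on $(\xi_j,\zeta_j)_{j\in J}$. The columns with $j\in J$ are then fixed and equal in $G$ and $G'$. The other columns are independent, and the conditional law of $g_j'$ differs from the standard Gaussian law only in having variance $s_j^2$ in the direction $q$. So the conditional laws of $G'$ and $G$ have divergence $\sum_{j\notin J}\psi(s_j)$, where
\[
\psi(s)=\tfrac12(s^2-1)-\log s .
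\]
We have $\psi(1)=\psi'(1)=0$ and $\psi''\le5$ on $[1/2,\infty)$. The sum is therefore at most $\frac52\sum_j(1-s_j)^2\le3k$. By joint convexity of the divergence, the unconditional laws obey the same bound.
\end{proof}

\begin{Lemma}\label{lem:shatter}
Let $2<\kappa<\kappa_n(A)$. Then there are an integer $1\le m\le n$, linearly independent vectors $v_0,\ldots,v_m$, a unit vector $u$, numbers $t_1,\ldots,t_m\ge0$ with $\sum_it_i^2\ge(\kappa-2)/1000$, and orthogonal operators $U_I$, $I\subseteq\{1,\ldots,m\}$, with the following properties. For all $1\le i\le m$ and all $I$,
\begin{equation}\label{eq:phi}
\tfrac12\Sg\bigl(AU_I(v_0+v_i)\bigr)+\tfrac12\Sg\bigl(AU_I(v_0-v_i)\bigr)=\phi_i(I)\,u\quad\text{with }\phi_i(I)\ge0,
\end{equation}
and
\begin{equation}\label{eq:gap}
\phi_i(I')-\phi_i(I)\ge t_i\qquad\text{whenever }i\in I\setminus I'.
\end{equation}
\end{Lemma}

\begin{proof}
Choose an orthonormal system $f_1,\ldots,f_d$, $d\le n$, for which the expression in \eqref{eq:kappa} exceeds $\kappa$, and let $E$ be its span. Let $s_1\ge\dots\ge s_d$ be the singular values of $A$ on $E$, with right singular vectors $e_1,\ldots,e_d$. Then $\sum_j\|Af_j\|^2=\sum_js_j^2$. By concavity of the square root, $\|Af_j\|\ge\sum_l\langle f_j,e_l\rangle^2s_l$, so $\sum_j\|Af_j\|\ge\sum_js_j$. Consequently
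\begin{equation}\label{eq:sing}
\kappa<\min_{c>0}\sum_{j=1}^d(1-cs_j)^2\le d-1 .
\end{equation}
In particular $d\ge4$. All operators $U_I$ below are the identity on $E^\perp$. We index the vectors $v_i$, $i\ne0$, by whichever set is convenient.

Suppose first that $s_2=0$. Put $v_0=e_1$ and $v_i=e_i$ for $2\le i\le d$. Let $U_I$ map $z_I=\Sg(e_1+2\sum_{i\in I}e_i)$ to $e_1$. Then $AU_Iw=\langle z_I,w\rangle Ae_1$ for $w\in E$. So \eqref{eq:phi} holds with $u=\Sg(Ae_1)$, with $\phi_i(I)=0$ for $i\in I$, and with $\phi_i(I)=1$ otherwise. We may take $t_i=1$, and $\sum_it_i^2=d-1>\kappa$.

Now let $s_2>0$. Put $v_0=e_2/s_2$ and $u=Av_0$. We give two constructions in which every $U_I$ fixes $e_2$ and every other $v_i$ lies in $E\cap e_2^\perp$. Then $AU_Iv_i\perp u$, so \eqref{eq:phi} holds with
\[
\phi_i(I)=\phi\bigl(\|AU_Iv_i\|\bigr),\qquad\phi(r)=(1+r^2)^{-1/2}.
\]
Let $\ell=\lfloor(d-1)/2\rfloor$. Let $J_+$ consist of the first $\ell$ and $J_-$ of the last $\ell$ of the indices $1,3,4,\ldots,d$. Put $\tau=\max_{j\in J_-}s_j$ if this maximum is positive, and $\tau=s_1/(2\sqrt\ell)$ otherwise.

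\emph{Spreading the large singular values.} For $j\in J_+$ let $b_j=\lfloor s_j^2/(4\tau^2)\rfloor$, and put $b=\min\{\ell,\sum_jb_j\}$. Choose disjoint sets $K_j\subseteq J_-$ with $|K_j|\le b_j$ and $\sum_j|K_j|=b$. Put $v_i=e_i/\tau$ for $i\in\bigcup_jK_j$. Let $U_I$ interchange $e_j$ and $\Sg(\sum_{i\in I\cap K_j}e_i)$ for every $j$ with $I\cap K_j\ne\emptyset$, and let it fix the orthogonal complement of all these vectors. If $i\notin I$, then $\|AU_Iv_i\|=s_i/\tau\le1$. If $i\in I\cap K_j$, then
\[
\|AU_Iv_i\|\ge\frac{s_j}{\tau}\langle U_Ie_i,e_j\rangle=\frac{s_j}{\tau\sqrt{|I\cap K_j|}}\ge2 .
\]
Since $\phi(1)-\phi(2)\ge1/4$, condition \eqref{eq:gap} holds with $t_i=1/4$. For this construction $\sum_it_i^2$ equals $T_1=b/16$.

If $b=\ell$, then $\kappa<d-1\le2b+1$ and we are done. This includes the case $\max_{j\in J_-}s_j=0$, in which $b_1=\ell$. So assume from now on that $b=\sum_jb_j$ and $\tau=\max_{j\in J_-}s_j>0$.

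\emph{Interchanging singular values.} Fix a bijection $j\mapsto j'$ from $J_+$ to $J_-$, and put $v_j=e_j/s_j$ for $j\in J_+$. Let $U_I$ interchange $e_j$ and $e_{j'}$ for all $j\in J_+\setminus I$ and fix the other basis vectors. Then $\|AU_Iv_j\|$ equals $1$ for $j\in I$, and equals $s_{j'}/s_j\le1$ otherwise. Since $\phi(r)-\phi(1)\ge(1-r)/6$ on $[0,1]$, condition \eqref{eq:gap} holds with $t_j=(1-s_{j'}/s_j)/6$. For this construction $\sum_jt_j^2$ equals
\[
T_2=\frac1{36}\sum_{j\in J_+}(1-s_{j'}/s_j)^2 .
\]

It remains to show that $T_1$ or $T_2$ is large. For $j\in J_+$ we have $s_{j'}\le\tau\le s_j$. Hence
\[
\Bigl(1-\frac{s_{j'}}\tau\Bigr)^2\le\Bigl(1-\frac{s_{j'}}{s_j}\Bigr)^2,\qquad
\Bigl(1-\frac{s_j}\tau\Bigr)^2\le
\begin{cases}4(1-s_{j'}/s_j)^2,& s_j<2\tau,\\ 8b_j,& s_j\ge2\tau.\end{cases}
\]
So $\Lambda=\sum_{j\in J_+\cup J_-}(1-s_j/\tau)^2$ is at most $128T_1+180T_2$. At most two indices $j$ lie outside $J_+\cup J_-$, and each satisfies $(1-s_j/\tau)^2\le1+(1-s_1/\tau)^2\le1+\Lambda$. Taking $c=1/\tau$ in \eqref{eq:sing} gives $\kappa<2+3\Lambda\le2+924\max\{T_1,T_2\}$.
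\end{proof}

\begin{Lemma}\label{lem:growth}
Assume \eqref{eq:growth}. Let $\lambda>0$, $x\in\HH$ and $\rho=\|(\Sigma+\lambda\Id)^{-1/2}(x-\mu)\|$. Then there is a standardization $A$ with
\[
\kappa_n(A)\le1+2N(\lambda)\qquad\text{and}\qquad\|S_{A,x}\|\ge a\min\{1,\rho/4\}.
\]
\end{Lemma}

\begin{proof}
We may assume that $z=x-\mu\ne0$. Put $R=(\Sigma+\lambda\Id)^{-1}$, $v=Rz/\rho$ and $k=1+N(\lambda)$. Then $\langle\Sigma v,v\rangle+\lambda\|v\|^2=1$ and $\langle v,z\rangle=\rho$. Define
\[
A=\bigl(v\otimes v+R/k\bigr)^{1/2}.
\]
The operator $\Id-k\lambda A^2=\Sigma R-k\lambda\,v\otimes v$ has trace norm at most $N(\lambda)+k$. So \eqref{eq:kappabound} gives the bound on $\kappa_n(A)$. Moreover,
\[
\|Az\|\ge\rho,\qquad\tr(A\Sigma A)=\langle\Sigma v,v\rangle+N(\lambda)/k\le2.
\]

Let $t=\min\{1,\rho/4\}$. We claim that, for every $y\in\HH$,
\begin{equation}\label{eq:onedim}
\E\bigl(|\langle y,x-X\rangle|-|\langle y,\mu-X\rangle|\bigr)\ge2at\Bigl(|\langle y,z\rangle|-t\sqrt{\langle\Sigma y,y\rangle}\Bigr).
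\end{equation}
After a change of sign of $y$ we may assume $\langle y,z\rangle\ge0$. The left side then equals
\[
\int_0^{\langle y,z\rangle}\bigl(2\,\P(\langle y,X-\mu\rangle\le s)-1\bigr)\,\dint s.
\]
By \eqref{eq:growth}, the integrand is nonnegative, and it is at least $2at$ for $s\ge t\sqrt{\langle\Sigma y,y\rangle}$. This proves \eqref{eq:onedim}.

Let $\Pi$ be an orthogonal projection of finite rank, and let $Y$ be a standard Gaussian vector in its range. Then $\E|\langle AY,w\rangle|=\sqrt{2/\pi}\,\|\Pi Aw\|$ for all $w$, and $\E\sqrt{\langle\Sigma AY,AY\rangle}\le\sqrt2$. Average \eqref{eq:onedim} over $y=AY$. The integrand on its left side is bounded by $|\langle y,z\rangle|$, so Fubini's theorem gives
\[
\E\bigl(\|\Pi A(x-X)\|-\|\Pi A(\mu-X)\|\bigr)\ge2at\bigl(\|\Pi Az\|-\sqrt\pi\,t\bigr).
\]
Let $\Pi$ increase to $\Id$. Dominated convergence and $\sqrt\pi\,t\le\|Az\|/2$ yield
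\[
\E\bigl(\|A(x-X)\|-\|A(\mu-X)\|\bigr)\ge at\,\|Az\|.
\]
The spatial sign is a subgradient of the norm, so the left side is at most $\langle S_{A,x},Az\rangle$. Hence $\|S_{A,x}\|\ge at$.
\end{proof}

\begin{Remark}\label{rem:HS}
Let $\dim\HH=\infty$. By Theorem~\ref{thm:minimax}, the family of all $U^*AU$ admits the distribution-free rate $n^{-1/2}$ if and only if $K=\sup_n\kappa_n(A)$ is finite. This holds if and only if $\Id-cA^*A$ is a Hilbert--Schmidt operator for some $c>0$. Up to scaling, that is the Feldman--H\'ajek condition for equivalence of Gaussian measures, with the requirement of invertibility removed.

Sufficiency follows from \eqref{eq:kappabound}. For necessity, take an orthonormal sequence $(f_l)$ along which $\|Af_l\|$ has a limit $s$. Let $e_1,\ldots,e_m$ be an orthonormal system not contained in the kernel of $A$. Since $f_l\to0$ weakly, this system can be extended by $p$ orthonormal vectors whose images have norms arbitrarily close to $s$. Thus
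\[
\min_{c>0}\Bigl(\sum_j(1-c\|Ae_j\|)^2+p(1-cs)^2\Bigr)\le K\qquad\text{for all }p.
\]
Letting $p\to\infty$ gives $s>0$ and $\sum_j(1-\|Ae_j\|/s)^2\le K$. Applied to singular vectors, this bounds the squared Hilbert--Schmidt norm of every finite-dimensional compression of $\Id-A^*A/s^2$ by $(1+\|A\|/s)^2K$.
\end{Remark}

\begin{Remark}
The constants have not been optimized. For a given data-dependent $A$, the estimator in Theorem~\ref{thm:upper} is as easy to evaluate as the ordinary spatial depth. Computing $D^{(k)}$ or $\widehat\mu$ requires a nonconvex optimization over $A$, and we claim no efficient algorithm for it.
\end{Remark}

\end{document}
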